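# On Generative Separations Between Multimodal and Unimodal Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Karchmer (ICML '24) proved that a second modality can give a super-polynomial average-case computational advantage in binary classification only if cryptographic key agreement exists. He took this as evidence that such advantages are rare. The systems that motivate this theory, however, are generative. We ask whether the implication survives when the learner must *sample* a label from the correct distribution instead of predicting it.

We show that no relativizing proof can extend it. Relative to an oracle, key agreement does not exist, yet some task is learned exactly from one bimodal example, while every efficient unimodal learner has total variation error negligibly close to 1. A similar separation follows from any one-way function in the random oracle model. We also find the exact boundary: a generative separation implies key agreement when its labels have $O(\log n)$ bits of conditional entropy, and this fails relative to our oracle for every super-logarithmic bound. Along the way, we prove that non-interactive witness-indistinguishable proofs about a one-way function do not yield key agreement in a black-box way, for any number of rounds and without assuming perfect correctness.

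## 1 Introduction

A caption rarely has just one correct image, and a question rarely has just one good answer. A model trained on such data is expected to produce a typical answer. It is not expected to guess the particular answer that a person happened to give. This paper shows that the distinction changes what a second modality can do for an efficient learner.

Lu (2023, 2024) initiated a theory in which the learner trains on triples $(x,y,z)$, consisting of two modalities and a label, and is tested on one modality alone. Karchmer (2024) gave an average-case version. He constructed, from low-noise LPN, a task that is easy with both modalities and hard with either one. He then proved that every such separation for binary classification yields a key agreement (KA) protocol. Since natural data is unlikely to contain a public-key cryptosystem, he argued that strong computational advantages should be uncommon.

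In his protocol, one party generates the inputs, the other labels them, and the first party recognizes the labels by predicting one of them. A learner that can only sample from the label distribution may never reproduce the other party's label. This raises a question:

> *Does a computational advantage in multimodal* generation *also require key agreement?*

We keep Karchmer's model of the data and change only the goal. In a *generative separation*, an efficient bimodal learner can sample $z$ given $y$ to within negligible total variation distance, while every efficient unimodal learner is at distance almost 1. Our main result answers the question negatively.

**Theorem 1.1 (Informal).** *There is an oracle relative to which generative separations exist and key agreement does not. The bimodal learner needs one example and has error zero.*

The task can also be built from ordinary symmetric-key ingredients.

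**Theorem 1.2 (Informal).** *If one-way functions exist, then there is a generative separation in the random oracle model. Any such construction must use the code of the one-way function: relative to a random oracle and $\mathsf{PSPACE}$, there is no generative separation.*

Finally, we determine how much randomness the labels need for this to happen.

**Theorem 1.3 (Informal).** *Generative separations whose labels have conditional entropy $O(\log n)$ exist if and only if two-message key agreement exists. The same holds when both the true label distribution and the learned one are given by next-bit probabilities. In contrast, Theorem 1.1 holds under every super-logarithmic bound on the entropy.*

**Interpreting Theorem 1.1.** In a classification separation, the second modality tells the learner something about the labels that others cannot find out. In our separation, the label distribution is not secret at all. After one example, a unimodal learner can compute the exact likelihood of every label, and can recognize that its own outputs are wrong. What the second modality supplies is a way to sample. Our task is still a cryptographic design, and we do not claim that it occurs in nature. We show that the argument from key agreement does not rule out advantages of this kind.

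**On proofs and key agreement.** The oracle of Theorem 1.1 provides a random function together with non-interactive proofs about that function. The proofs are perfectly complete, perfectly sound and perfectly witness-indistinguishable. Brakerski, Katz, Segev and Yerukhimovich (2011) ruled out *perfectly correct* KA from such proofs. Garg, Hajiabadi, Mahmoody and Mohammed (2018) allowed imperfect correctness, and also garbling, for public-key encryption and *constant-round* protocols. To exclude KA altogether we must remove both restrictions. We do so for witness-indistinguishable proofs in Theorem 4.4.

### 1.1 Our Proofs: the Main Ideas

**Theorem 1.1.** The process that generates inputs holds a secret $k$, and the labeler holds an independent secret $w$. A label is a proof, tied to the input, that its author knows a preimage of $f(k)$ or of $f(w)$. The two modalities together reveal $k$. The bimodal learner writes proofs using $k$, the labeler writes them using $w$, and the two distributions coincide. A unimodal learner would have to forge.

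To rule out KA, we replace the proof oracle by a public implementation from a random oracle. Anyone can forge proofs in this implementation, but the honest parties do not notice the change. The resulting protocol uses only a random oracle, so a known attack breaks it. That attack queries the internals of the implementation, which do not exist in the real world. We choose the implementation so that these internals can be simulated from the real prover and verifier, consistently with an execution that has already finished. The number of rounds plays no role.

**Theorem 1.2.** The positive part instantiates the proofs by the Fiat–Shamir transform. For the negative part, the unimodal learner invents a plausible view of the bimodal learner and runs the resulting hypothesis on an oracle edited to match that view.

**Theorem 1.3.** If two parties can make their samples equal with noticeable probability, then the common sample is a secret. With low entropy this happens by chance. With next-bit probabilities it can be arranged using public coins.

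### 1.2 Related Work

The closest work is Karchmer (2024), whose protocol builds on Pietrzak and Sjödin (2008). As he observes, bimodal learning coincides with learning using privileged information (Vapnik and Vashist, 2009), so our results apply there too. Bokov et al. (2026) study privileged information supplied by a quantum computer.

Learning a distribution by outputting a sampler goes back to Kearns et al. (1994). Naor (1996) showed that evaluating probabilities can be easier than sampling. Gray, Hiroka and Hsieh (2026) compare statistical and computational criteria for learning randomized concepts. These works do not ask what a second modality contributes.

Proving knowledge of one of two secrets is an idea of Feige and Shamir (1990). It underlies designated-verifier proofs (Jakobsson, Sako and Impagliazzo, 1996) and ring signatures (Rivest, Shamir and Tauman, 2001), and our labels are ring signatures for a ring of two. Ring signatures from symmetric primitives are known in the random oracle model (e.g., Katz, Kolesnikov and Wang, 2018). We claim no novelty for the proof system in Appendix A.

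Our impossibility results rest on Impagliazzo and Rudich (1989) and Barak and Mahmoody (2017). Garg et al. (2018) also compile a proof-like oracle out of a protocol. Our public implementation is the padding of PSS (Bellare and Rogaway, 1996), and its simulation is in the style of indifferentiability (Maurer, Renner and Holenstein, 2004).

## 2 Technical Overview

We first fix the model and state the tools we use. All algorithms are uniform, PPT means probabilistic polynomial time, and $\mathrm{TV}$ is total variation distance.

### 2.1 Average-case Bimodal Tasks

Following Karchmer (2024), a *task* is a triple $\mu=(\chi,\eta,\zeta)$ of PPT samplers with input $1^n$. The sampler $\chi$ outputs a string, while $\eta$ and $\zeta$ output randomized circuits. We write $\phi[x]$ for the random output of $\phi$ on $x$.

An instance is chosen by drawing $\phi\sim\eta$ and $\psi\sim\zeta$ independently. Its data distribution $\rho$ produces
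$$x\sim\chi,\qquad y=\phi[x],\qquad z=\psi[y].$$
Labels have a fixed length $\ell=\ell(n)$. A *bimodal learner* is a PPT algorithm with access to independent examples from $\rho$. A *unimodal learner* has access only to the marginal $\rho_{\mathcal Y,\mathcal Z}$, or only to $\rho_{\mathcal X,\mathcal Z}$.

### 2.2 Generative Separations

A learner outputs a randomized circuit $h$, whose error is
$$\mathrm{err}(h)=\mathbb E_y\,\mathrm{TV}\big(h[y],\psi[y]\big).$$
Equivalently, this is the distance between $(y,h[y])$ and $\rho_{\mathcal Y,\mathcal Z}$. For a learner trained on $\rho_{\mathcal X,\mathcal Z}$, the error is the distance between $(x,h[x])$ and $\rho_{\mathcal X,\mathcal Z}$.

**Definition 2.1.** A task is a *generative separation* if:

- some bimodal learner has $\mathbb E\,\mathrm{err}(h)\le\mathrm{negl}(n)$, and
- every unimodal learner has $\mathbb E\,\mathrm{err}(h)\ge 1-\mathrm{negl}(n)$.

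The expectations are over the instance, the examples and the learner's coins.

Relative to an oracle, all algorithms and circuits may query it, and $\mathrm{err}$ is computed with the oracle fixed. In the random oracle model, the outer expectation also includes the oracle.

### 2.3 Key Agreement

A *KA protocol* is a PPT protocol in which Alice and Bob output bits that agree with probability $1-\mathrm{negl}(n)$, while every PPT eavesdropper guesses Bob's bit from the transcript with probability at most $1/2+\mathrm{negl}(n)$. Two-message KA is equivalent to public-key encryption.

Agreement with probability $1/2+1/\mathrm{poly}(n)$ is enough. The parties run many copies in parallel, Bob sends one fresh bit masked by each of his outputs, and Alice takes a majority vote. Security follows by a hybrid argument. If Bob already speaks last, no message is added.

### 2.4 Tools

**Theorem 2.2** (Barak and Mahmoody, 2017; for the form of (b), see Dachman-Soled et al., 2011). *Consider a two-party protocol in which each party makes at most $q$ queries to a random oracle, and let $\delta>0$. Each of the following is achieved by an eavesdropper who sees the transcript and makes $\mathrm{poly}(q/\delta)$ queries.*

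*(a) She guesses Bob's output with probability at least $\Pr[\text{the outputs agree}]-\delta$.*

*(b) With probability at least $1-\delta$, her view $W$ is* good. *This means that, given $W$, the parties' views are $\delta$-close to the product of their marginals, and each point not queried in $W$ is queried by the parties with probability at most $\delta$.*

These eavesdroppers only compute and sample conditional distributions of views. If the parties are PPT with a $\mathsf{PSPACE}$ oracle, then so are the eavesdroppers, up to exponentially small sampling error.

**Fact 2.3** (cf. Patarin, 2008). *Let $P_0,P_1$ be distributions on transcripts. If $P_1(\tau)\ge(1-\epsilon)P_0(\tau)$ for all $\tau$ outside a set $\mathsf{Bad}$, then $\mathrm{TV}(P_0,P_1)\le\epsilon+P_0(\mathsf{Bad})$.*

**Fact 2.4** (Lévy's zero–one law). *If an event in a countable product of finite probability spaces has positive probability, then some fixing of finitely many coordinates raises its probability to at least $0.9$.*

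## 3 Generative Separation

### 3.1 Construction of the Task

Let $\kappa=\kappa(n)\le n$ be polynomial-time computable, with $\kappa=\omega(\log n)$. Let $f:\{0,1\}^\kappa\to\{0,1\}^\kappa$ be efficiently computable. A *statement* is a triple $s=(a,b,t)$ of $\kappa$-bit strings. A *witness* for $s$ is a $\kappa$-bit string $v$ with $f(v)\in\{a,b\}$.

**Definition 3.1.** A *two-key proof system* for $f$ consists of a PPT algorithm $\mathsf{Prove}(s,v)$ and a polynomial-time test $\mathsf{Ver}(s,\pi)$ that accepts every proof made from a witness. For uniform independent $k,w,t,t_1,t_2,\dots$, with $a=f(k)$ and $b=f(w)$, we require:

- **Indistinguishability.** For $s=(a,b,t)$, the quantity $\mathbb E\,\mathrm{TV}\big(\mathsf{Prove}(s,k),\mathsf{Prove}(s,w)\big)$ is negligible. The distance is over the prover's coins only.
- **Unforgeability.** Give a PPT forger $a$, $b$ and polynomially many pairs $\big(t_i,\mathsf{Prove}((a,b,t_i),w)\big)$. It has negligible probability of producing an accepted proof for a statement $(a,b,t')$ with $t'\notin\{t_i\}$.

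Given such a system, define the task $\mu=(\chi,\eta,\zeta)$ as follows.

- $\chi$: Output $x=(\alpha,t)$, for uniform $\alpha,t\in\{0,1\}^\kappa$.
- $\eta$: Draw a uniform $k$ and output the map $\phi_k[(\alpha,t)]=(f(k),\alpha\oplus k,t)$.
- $\zeta$: Draw a uniform $w$ and output the map $\psi_w[(a,\beta,t)]=(s,\mathsf{Prove}(s,w))$, where $s=(a,f(w),t)$.

The map $\phi_k$ is deterministic and injective, so the modalities are in bijection on the support of $\rho$, as in Lu's original model.

**Theorem 3.2 (Separation).** *For every two-key proof system, $\mu$ is a generative separation.*

*Proof.* Combine Theorems 3.3 and 3.4 below. ∎

### 3.2 An Efficient Bimodal Generator

> **Algorithm 1.**
> 1. Read one example $x=(\alpha,t)$, $y=(a,\beta,t)$, $z=((a,b,t),\pi)$.
> 2. Set $k=\alpha\oplus\beta$.
> 3. Output $h[(a',\beta',t')]=(s,\mathsf{Prove}(s,k))$, where $s=(a,b,t')$.

**Theorem 3.3.** *Algorithm 1 has negligible expected error. Its error is zero if the distribution of a proof does not depend on the witness.*

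*Proof.* Step 2 recovers the key of $\phi_k$. Thus $h$ and $\psi_w$ form the same statement $s$, and prove it using $k$ and $w$ respectively. The expected error is exactly the quantity in the indistinguishability condition. ∎

### 3.3 Hardness for Unimodal Generation

**Theorem 3.4.** *Every unimodal learner for $\mu$ has expected error $1-\mathrm{negl}(n)$.*

*Proof.* Suppose that the learner uses $m$ examples, whose inputs end in $t_1,\dots,t_m$. Let $S$ be the set of labels $((a,b,t'),\pi)$ that $\mathsf{Ver}$ accepts and that have $t'\notin\{t_i\}$. A fresh true label lies in $S$ with probability at least $1-m2^{-\kappa}$. Hence
$$\mathbb E\,\mathrm{err}(h)\ge 1-m2^{-\kappa}-\Pr[\text{the output of $h$ on a fresh input lies in }S].$$

In an example from $\rho_{\mathcal Y,\mathcal Z}$, the string $\alpha\oplus k$ is uniform and independent of everything else the learner sees. In an example from $\rho_{\mathcal X,\mathcal Z}$, the same holds for $\alpha$. A forger can therefore simulate the training set and the test input perfectly, and then run the learner and its hypothesis. An output in $S$ is a forgery, so the last probability is negligible. ∎

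Membership in $S$ can be tested efficiently from the unimodal data. The unimodal learner therefore fails even against a polynomial-time critic, whereas the bimodal learner succeeds against an unbounded one.

### 3.4 Separations from One-Way Functions

The next two theorems, together with Theorem 3.2, give Theorem 1.2.

**Theorem 3.5.** *Let $f$ be a length-preserving one-way function that makes no oracle calls, and let $\kappa=n$. Then $f$ has a two-key proof system in the random oracle model.*

*Proof.* See Appendix A. ∎

**Theorem 3.6.** *With probability 1 over a random oracle $R$, there is no generative separation relative to $(R,\mathsf{PSPACE})$.*

*Proof.* See Appendix B. ∎

One-way functions exist relative to $(R,\mathsf{PSPACE})$ (Impagliazzo and Rudich, 1989). Thus no relativizing construction obtains a generative separation from a one-way function.

## 4 No KA from Generative Separations

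### 4.1 Construction of the Oracle

Let $\mathcal R^F(s,v)$ be a relation computed in polynomial time with an oracle $F$, in which witnesses satisfy $|v|\le|s|$. There are two examples to keep in mind. The *two-key relation* is the relation of Section 3.1 with $f=F$, taken over all lengths $\kappa$. The other example is satisfiability of circuits with $F$-gates.

Choose the following independently and uniformly:

- a length-preserving function $F$;
- for every string $s$, a function $g_s:\{0,1\}^{|s|}\to\{0,1\}^{|s|}$;
- for every $s$ and $v$ with $|v|\le |s|$, a permutation $C_{s,v}$ of $\{0,1\}^{|s|}$.

Call a triple $(s,v,r)$ with $|r|=|s|$ *valid* if $\mathcal R^F(s,v)$ holds. The oracle $\mathcal O$ consists of $F$, a $\mathsf{PSPACE}$-complete language, and two procedures:

- $\mathsf{Prove}(s,v,r)$ returns $\bot$ on an invalid triple. Otherwise it returns $(c,g_s(c))$, where $c=C_{s,v}(r)$.
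- $\mathsf{Ver}(s,c,d)$ accepts if and only if $s$ has a witness and $d=g_s(c)$.

For uniform $r$, a proof is uniform over the $2^{|s|}$ accepted pairs, whichever witness is used.

**Theorem 4.1 (Separation without KA).** *Let $\mathcal R$ be the two-key relation. With probability 1, both of the following hold relative to $\mathcal O$.*

1. *For every polynomial-time computable $e(n)=\omega(\log n)$, there is a generative separation in which $\psi[y]$ always has entropy at most $e(n)$. Its bimodal learner uses one example and has error zero.*
2. *There is no KA protocol.*

*Proof.* For the first part, apply Theorems 3.2, 3.3 and 4.3 with $\kappa=\min(n,\lfloor e/3\rfloor)$. The label distribution has entropy $3\kappa$. The second part is Theorem 4.4. ∎

### 4.2 Unforgeability

We compare the oracle with a stateful system, which we call the *ledger*. On a new valid triple $(s,v,r)$, the ledger returns a uniform pair $(c,d)$ and records $(s,c,d)$. It answers a repeated triple as before, and an invalid triple with $\bot$. It accepts a verification query if and only if that query has already been recorded.

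**Lemma 4.2.** *Fix $F$. An algorithm making $M$ queries, all on statements of length at least $\lambda$, distinguishes $(\mathsf{Prove},\mathsf{Ver})$ from the ledger with advantage at most $3M^22^{-\lambda}$.*

*Proof.* We may assume that the algorithm is deterministic. Call a ledger transcript bad if two records share the same $(s,c)$, or if a rejected query is later recorded. This has probability at most $2M^22^{-\lambda}$.

Any other ledger transcript has probability $\prod 2^{-2|s|}$, with one factor per record. The real oracle returns the same proofs with at least this probability. Indeed, each new value of a permutation equals a given unused string with probability at least $2^{-|s|}$, and $g_s$ is evaluated at distinct points.

Condition on these proofs. Every query accepted in the transcript is accepted by $\mathsf{Ver}$. For a rejected query $(s,c,d)$, either $g_s(c)$ has been fixed to a value other than $d$, or it is still uniform. So all rejections are reproduced with probability at least $1-M2^{-\lambda}$. Now apply Fact 2.3. ∎

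**Theorem 4.3.** *For the two-key relation, with probability 1, $(\mathsf{Prove},\mathsf{Ver})$ is a two-key proof system for $F$, for every $\kappa$ as in Section 3.1.*

*Proof.* Indistinguishability is perfect. For unforgeability, fix a forger and a function $\kappa$. We may assume that the forger queries $F(v)$ before each call $\mathsf{Prove}(s,v,r)$. Only $F$ on $\kappa$-bit inputs and statements of length $3\kappa$ matter, since the rest of the oracle is independent of these and can be fixed.

Let $M=\mathrm{poly}(n)$ bound the number of queries in the whole experiment, including the final verification. Replace the proof system by the ledger, at a cost of $3M^22^{-3\kappa}$. A forgery must now have been recorded by one of the forger's own calls. So a successful forger has queried some $v$ with $F(v)\in\{a,b\}$.

Until its first such query, its view can be produced from $a$, $b$ and its own queries to $F$, because the training proofs are just random pairs. A random function is inverted on $F(k)$ or $F(w)$ within $M$ queries with probability $O(M2^{-\kappa})$.

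The success probability, averaged over $\mathcal O$, is therefore $\epsilon=O(M^22^{-\kappa})$. By Markov's inequality, it exceeds $n^2\epsilon$ for at most a $1/n^2$ fraction of oracles. By Borel–Cantelli, it is negligible for almost every oracle. There are only countably many forgers and functions $\kappa$. ∎

### 4.3 An Attack on Every Protocol

**Theorem 4.4.** *For every relation $\mathcal R$ as in Section 4.1, with probability 1, there is no KA protocol relative to $\mathcal O$.*

We begin with the public implementation. Let $U_s,G_s,H_s$ be independent random functions with $|s|$-bit outputs.

- $\mathsf{Prove}'(s,v,r)$ returns $\bot$ on an invalid triple. Otherwise it returns $(c,d)$, where
$$u=U_s(v,r),\qquad c=H_s(u),\qquad d=u\oplus G_s(c).$$
- $\mathsf{Ver}'(s,c,d)$ accepts if and only if $H_s(d\oplus G_s(c))=c$.

The following simulator imitates $U,G,H$ using the real oracle. It samples its own random functions $G_s$ lazily, and answers repeated queries consistently.

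> **Algorithm 2 ($\mathsf{Sim}$).**
> 1. On a query $G_s(c)$: mark $(s,c)$ as *opened* and return $G_s(c)$.
> 2. On a query $U_s(v,r)$: call $\mathsf{Prove}(s,v,r)$. If the result is $\bot$, return a uniform string. If it is $(c,d)$, mark $(s,c)$ as opened and return $d\oplus G_s(c)$.
> 3. On a query $H_s(u)$: for each opened $(s,c)$, call $\mathsf{Ver}(s,c,u\oplus G_s(c))$. Return the first $c$ that is accepted. If there is none, return a uniform string.

**Lemma 4.5.** *Fix $F$. Consider an algorithm with two stages, each making at most $Q$ queries, all on statements of length at least $\lambda$. Its views in the following two experiments are within distance $O(Q^42^{-\lambda})$.*

- *Public: the first stage queries $(\mathsf{Prove}',\mathsf{Ver}')$, and the second queries $(U,G,H)$.*
- *Real: the first stage queries $(\mathsf{Prove},\mathsf{Ver})$, and the second queries $\mathsf{Sim}$.*

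*Proof.* The real experiment makes at most $Q+Q^2$ calls to the proof system. By Lemma 4.2, we may replace that system by the ledger at a cost of $O(Q^42^{-\lambda})$. We compare this ledger experiment with the public one.

Assume that the algorithm is deterministic and repeats no second-stage query. Let $i$ range over the distinct valid triples submitted in either stage. Each has associated values $(u_i,c_i,d_i)$. In the public experiment, these are the values that $\mathsf{Prove}'$ computes on that triple. In the ledger experiment, $(c_i,d_i)$ is the recorded pair and $u_i=d_i\oplus G_s(c_i)$.

Call $(c,d)$ a *rejected pair* for $s$ if the first stage submitted $(s,c,d)$ for verification and it was rejected. All comparisons below are between objects belonging to the same statement $s$. Call a second-stage query $H_s(u)$ *free* if $u$ is not one of the $u_i$.

At the end of either experiment, extend the transcript by every $(u_i,c_i,d_i)$, and by $G_s(c)$ for every rejected pair $(c,d)$. The extended transcript is bad if one of the following occurs:

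- (B1) $c_i=c_j$ or $u_i=u_j$ for some $i\ne j$.
- (B2) A rejected pair equals some $(c_i,d_i)$.
- (B3) A query $H_s(u_i)$ receives an answer other than $c_i$.
- (B4) The answer to a free query is the first component of a rejected pair.

*Bad transcripts are rare in the ledger experiment.* Regard the simulator's functions $G_s$ as sampled in advance. When $i$ is recorded, $(c_i,d_i)$ is fresh and uniform, and hence so is $(c_i,u_i)$. This bounds the probabilities of (B1) and (B2) by $O(Q^22^{-\lambda})$. A free query has no accepted candidate and so receives a uniform answer, which gives the same bound for (B4).

For (B3), consider a query $H_s(u)$ and an index $i$.

- If $i$ is recorded after the query, then $u_i=u$ with probability at most $2^{-\lambda}$.
- If $i$ is already recorded but $(s,c_i)$ is not opened, then no answer so far has depended on $G_s(c_i)$. Again $u_i=u$ with probability at most $2^{-\lambda}$.
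- If $i$ is recorded, $(s,c_i)$ is opened and $u=u_i$, then the candidate $c_i$ is accepted. Any other accepted candidate is some $c_j$ with $u_j=u_i$. So the answer is $c_i$ unless (B1) occurs.

In total, the transcript is bad with probability $O(Q^22^{-\lambda})$.

*Other transcripts are almost as likely in the public experiment.* Fix an extended transcript that is possible in the ledger experiment and is not bad. Its probability there is a product of factors $2^{-|s|}$. There are two factors for each $i$, one for each point at which $G_s$ is specified (including each $c_i$), one for each free query, and one for each invalid query to $U_s$.

In the public experiment, require that $U_s$ take the value $u_i$ on triple $i$ and that $H_s(u_i)=c_i$. Require also the specified values of $G_s$, of the free queries, and of the invalid queries to $U_s$. Since (B1) fails, these requirements concern distinct points, so they hold with exactly the same probability. They reproduce every proof and every acceptance. Since (B3) fails, they also reproduce every second-stage answer.

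It remains to consider a rejected pair $(c,d)$. The value $u=d\oplus G_s(c)$ is determined, and we need $H_s(u)\ne c$.

- If $u=u_i$, then $H_s(u)=c_i$. Equality $c_i=c$ would give $d=d_i$, which is (B2).
- If $u$ is a free query, then $H_s(u)=c$ would be (B4).
- Otherwise $H_s(u)$ is still uniform.

So all rejections are reproduced with probability at least $1-Q2^{-\lambda}$. Fact 2.3 completes the proof. ∎

*Proof of Theorem 4.4.* There are countably many protocols with a polynomial clock, so fix one, $\Pi$. Suppose that it is a KA protocol with positive probability over $\mathcal O$. By Fact 2.4, there is a finite fixing $\sigma$ of the tables of $F,g,C$ under which this probability is at least $0.9$. Average over oracles consistent with $\sigma$. By dominated convergence,
$$\Pr[\text{the outputs agree}]\ge0.9-o(1),\qquad \Pr[\mathsf{Eve}\text{ guesses Bob's bit}]\le0.55+o(1)\tag{1}$$
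for every PPT eavesdropper $\mathsf{Eve}$. We construct one that violates this.

Let $\lambda=\Theta(\log n)$ be a threshold, chosen below, and call a statement *short* if $|s|<\lambda$. Let $T$ consist of:

- $g_s$ and $C_{s,v}$ for all short $s$;
- the values of $F$ on all inputs shorter than $\lambda$;
- the values of $F$ read by $\mathcal R^F(s,v)$, over all short $s$ and all $v$ with $|v|\le|s|$.

Given $T$, all remaining values of $F,g,C$ are distributed as before. For large $n$, $T$ determines whether $\sigma$ holds. It also determines the tables of $\mathsf{Prove}$ and $\mathsf{Ver}$ on short statements. These tables and the listed values of $F$ can be read from $\mathcal O$ with $2^{O(\lambda)}$ queries.

For fixed $T$, define a protocol $\Pi_T$ that has these tables and values hardwired. It runs $\Pi$, answers the other queries to $F$ from a random function, and uses $(\mathsf{Prove}',\mathsf{Ver}')$ on statements that are not short. Apart from $\mathsf{PSPACE}$ computation, $\Pi_T$ uses only a random oracle $(F,U,G,H)$. Its number of queries is bounded by a polynomial in $n$ that does not depend on $T$ or $\lambda$.

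Theorem 2.2(a), with $\delta=0.1$, gives an eavesdropper $\mathsf{Eve}_T$ for $\Pi_T$. Let $Q=\mathrm{poly}(n)$, again independent of $T$ and $\lambda$, bound the number of queries made by $\Pi$ and by $\mathsf{Eve}_T$. Now set $\lambda=\lceil\log_2(nQ^4)\rceil$.

The real eavesdropper reads the hardwired data from $\mathcal O$ and runs $\mathsf{Eve}_T$ on the transcript of $\Pi$. She answers at random any query to a part of the random oracle that the hardwired data has replaced. She forwards the remaining $F$-queries to $\mathcal O$, and sends the remaining queries to $\mathsf{Sim}$. This takes polynomial time relative to $\mathcal O$.

Apply Lemma 4.5 for each fixed $T$ and $F$, taking the protocol as the first stage and $\mathsf{Eve}_T$ as the second. The joint distribution of the two outputs and the guess is within $O(1/n)$ of its distribution in $\Pi_T$. Therefore, for every $T$,
$$\Pr[\mathsf{Eve}\text{ guesses Bob's bit}\mid T]\ge\Pr[\text{the outputs agree}\mid T]-0.1-O(1/n).$$
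Averaging over $T$ consistent with $\sigma$ gives a success probability of at least $0.8-o(1)$, contradicting (1). ∎

## 5 KA from Restricted Generative Separations

We now prove Theorem 1.3, which shows that the entropy bound in Theorem 4.1 is optimal.

Call a sampler *autoregressive* if it is given by a deterministic circuit $p$ with outputs in $[0,1]$, and sets
$$z_j=\mathbf 1[\omega_j<p(y,z_1\cdots z_{j-1})],\qquad j=1,\dots,\ell.$$
Here the $\omega_j$ are uniform in $[0,1)$, and all numbers have a fixed polynomial number of binary digits.

**Theorem 5.1.** *The following are equivalent.*

*(a) There is a generative separation in which the Shannon entropy of $\psi[y]$, averaged over the instance and $y$, is $O(\log n)$.*

*(b) There is a generative separation in which $\psi$ and the bimodal learner's hypothesis are autoregressive.*

*(c) There is a two-message KA protocol.*

*Proof.* Theorems 5.2 and 5.3 below, followed by the amplification of Section 2.3, show that each of (a) and (b) implies (c).

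Given (c), we have public-key encryption, and hence a pseudorandom function $\mathsf{PRF}$ with $n$-bit inputs and outputs. Let $\eta$ choose a key pair $(pk,sk)$, and let $\zeta$ choose a key $w$ and encryption coins $r$. For uniform $\alpha$ and $t$, put
$$x=(\alpha,t),\qquad y=(pk,\alpha\oplus sk,t),\qquad z=\big(\mathsf{Enc}_{pk}(w;r),\mathsf{PRF}_w(t)\big).$$
One bimodal example reveals $sk$, the ciphertext and $w$. Unimodal examples can be generated without $sk$, so we may replace the ciphertext by an encryption of zeros, and then replace $\mathsf{PRF}_w$ by a random function. A unimodal learner therefore produces a fresh label with negligible probability. The labels and the bimodal hypothesis are deterministic, so both (a) and (b) hold. ∎

### 5.1 A Protocol from Coupled Samples

Let $\mu$ satisfy (a) or (b), with a bimodal learner that uses $m$ examples.

> **Protocol 1.**
> 1. Alice draws $\phi\sim\eta$ and pairs $(x_1,y_1),\dots,(x_m,y_m),(x,y)$. She sends $y_1,\dots,y_m,y$.
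> 2. Bob draws $\psi\sim\zeta$. He sends $z_i=\psi[y_i]$ for $i\le m$, and a uniform $\xi\in\{0,1\}^\ell$. In case (b), he also sends uniform thresholds $\omega_1,\dots,\omega_\ell$.
> 3. Alice learns $h$ from the triples $(x_i,y_i,z_i)$.
> 4. Bob samples $K=\psi[y]$ and Alice samples $K'=h[y]$. In case (a), they use private coins. In case (b), both use $\omega$.
> 5. They output the inner products $\langle K,\xi\rangle$ and $\langle K',\xi\rangle$ modulo 2.

**Theorem 5.2 (Correctness).** *The outputs agree with probability at least $1/2+1/\mathrm{poly}(n)$.*

*Proof.* The agreement probability is $\frac12+\frac12\Pr[K=K']$. Fix $\psi$, $h$ and $y$, and let $P$ and $P'$ be the distributions of $\psi[y]$ and $h[y]$.

In case (a), writing $\mathrm{Ent}$ for Shannon entropy,
$$\Pr[K=K']=\sum_zP(z)P'(z)\ge\sum_zP(z)^2-\mathrm{TV}(P,P')\ge2^{-\mathrm{Ent}(P)}-\mathrm{TV}(P,P').$$
By Jensen's inequality, the average of the right side is at least $2^{-O(\log n)}-\mathrm{negl}(n)$.

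In case (b), write $P(u)$ for the probability of a prefix $u$, and $p(u)$ for the probability that the next bit is 1. Define $P'(u)$ and $p'(u)$ in the same way. The probability that $K$ and $K'$ first differ at position $j$ is at most
$$\sum_{|u|=j-1}P(u)\,|p(u)-p'(u)|\le\sum_{|u|=j-1}\Big(|P(u1)-P'(u1)|+|P(u)-P'(u)|\Big)\le4\,\mathrm{TV}(P,P').$$
Summing over $j$ and averaging gives $\Pr[K\ne K']\le4\ell\,\mathbb E\,\mathrm{err}(h)$, which is negligible. ∎

**Theorem 5.3 (Security).** *Every PPT eavesdropper guesses Bob's bit with probability at most $1/2+\mathrm{negl}(n)$.*

*Proof.* Suppose otherwise. By the theorem of Goldreich and Levin (1989), some PPT algorithm $D$ computes $K$ from the transcript without $\xi$, with non-negligible probability $\epsilon$.

Define a unimodal learner that hardwires its examples $(y_i,z_i)_{i\le m}$ into a hypothesis $\hat h$. On input $y$, this hypothesis draws $\omega$ if we are in case (b), and runs $D$ on the resulting transcript. For fixed $\psi$, examples and $y$, the string $K$ and the output of $D$ form a coupling of $\psi[y]$ and $\hat h[y]$. They are equal with probability at most $1-\mathrm{TV}(\hat h[y],\psi[y])$. Hence $\mathbb E\,\mathrm{err}(\hat h)\le1-\epsilon$, contradicting Definition 2.1. ∎

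## 6 Conclusion

The link between multimodal advantages and key agreement depends on whether the learner can reproduce the labeler's particular answer. With logarithmic label entropy it can, and the link holds. With any larger entropy, two parties can sample from the same distribution, which nobody else can sample from, in a world without key agreement. With respect to relativizing constructions, generative separations follow from public-key encryption, do not imply it, and do not follow from one-way functions.

**Future work.** We do not know whether one-way functions give a generative separation without a random oracle. By Theorem 3.6, a construction would have to be non-relativizing. Also, Theorem 5.1(b) assumes that both samplers are autoregressive, and our coupling does not cover the case in which only the learned one is.

## References

- B. Barak and M. Mahmoody. Merkle's key agreement protocol is optimal: an $O(n^2)$ attack on any key agreement from random oracles. *Journal of Cryptology*, 2017.
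- M. Bellare and P. Rogaway. The exact security of digital signatures: how to sign with RSA and Rabin. EUROCRYPT, 1996.
- V. Bokov, L. Kohl, S. Schmitt and V. Dunjko. Machine learning with minimal use of quantum computers: provable advantages in learning under quantum privileged information. arXiv:2601.22006, 2026.
- Z. Brakerski, J. Katz, G. Segev and A. Yerukhimovich. Limits on the power of zero-knowledge proofs in cryptographic constructions. TCC, 2011.
- D. Dachman-Soled, Y. Lindell, M. Mahmoody and T. Malkin. On the black-box complexity of optimally-fair coin tossing. TCC, 2011.
- U. Feige and A. Shamir. Witness indistinguishable and witness hiding protocols. STOC, 1990.
- A. Fiat and A. Shamir. How to prove yourself. CRYPTO, 1986.
- S. Garg, M. Hajiabadi, M. Mahmoody and A. Mohammed. Limits on the power of garbling techniques for public-key encryption. CRYPTO, 2018.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.
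- O. Goldreich, S. Micali and A. Wigderson. Proofs that yield nothing but their validity. *Journal of the ACM*, 1991.
- M. Gray, T. Hiroka and M.-H. Hsieh. Computationally indistinguishable learning. arXiv:2612.08432, 2026.
- R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. STOC, 1989.
- M. Jakobsson, K. Sako and R. Impagliazzo. Designated verifier proofs and their applications. EUROCRYPT, 1996.
- A. Karchmer. On stronger computational separations between multimodal and unimodal machine learning. ICML, 2024.
- J. Katz, V. Kolesnikov and X. Wang. Improved non-interactive zero knowledge with applications to post-quantum signatures. CCS, 2018.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. STOC, 1994.
- Z. Lu. A theory of multimodal learning. NeurIPS, 2023.
- Z. Lu. On the computational benefit of multimodal learning. ALT, 2024.
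- U. Maurer, R. Renner and C. Holenstein. Indifferentiability, impossibility results on reductions, and applications to the random oracle methodology. TCC, 2004.
- M. Naor. Evaluation may be easier than generation. STOC, 1996.
- R. Pass. On deniability in the common reference string and random oracle model. CRYPTO, 2003.
- J. Patarin. The "coefficients H" technique. SAC, 2008.
- K. Pietrzak and J. Sjödin. Weak pseudorandom functions in Minicrypt. ICALP, 2008.
- R. Rivest, A. Shamir and Y. Tauman. How to leak a secret. ASIACRYPT, 2001.
- V. Vapnik and A. Vashist. A new learning paradigm: learning using privileged information. *Neural Networks*, 2009.

## A Proof of Theorem 3.5

**Theorem 3.5 (restated).** *Every length-preserving one-way function $f$ that makes no oracle calls has a two-key proof system in the random oracle model, with $\kappa=n$.*

*Proof.* We apply the transform of Fiat and Shamir (1986) to the coloring protocol of Goldreich, Micali and Wigderson (1991), and extract witnesses as in Pass (2003). We give the details because we need indistinguishability with the whole oracle fixed.

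*Construction.* The standard reductions turn $(a,b)$ into a graph with vertex set $[N]$, edge list $\mathcal E$ and no isolated vertices. A witness efficiently yields a proper 3-coloring, and every proper 3-coloring efficiently yields a witness. Repeat edges so that $|\mathcal E|$ is a power of two, and let $L=n|\mathcal E|$. For each statement $s$, the random oracle provides independent random functions
$$\mathsf{Com}_s:[3]\times\{0,1\}^{3n}\to\{0,1\}^n,\qquad \mathsf{Ch}_s:(\{0,1\}^n)^{LN}\to\mathcal E^L.$$

For each $j\le L$, the prover randomly permutes the three colors to obtain a coloring $\gamma_j$. For each vertex $i$, it computes $c_{j,i}=\mathsf{Com}_s(\gamma_j(i),r_{j,i})$ with uniform $r_{j,i}$. Let $(e_1,\dots,e_L)=\mathsf{Ch}_s(c)$. The proof consists of $c$ and, for each $j$, the openings $(\gamma_j(i),r_{j,i})$ at the two endpoints of $e_j$. The verifier recomputes the challenge, checks the openings, and checks that each opened edge has two different colors.

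*Indistinguishability.* Fix $s$ and the oracle. Let $\Delta$ be the sum, over the three colors $\gamma$, of the distance between $\mathsf{Com}_s(\gamma,r)$ for uniform $r$ and the uniform distribution. Over the choice of oracle, each output probability has mean $2^{-n}$ and variance at most $2^{-4n}$. Hence $\mathbb E\Delta\le3\cdot2^{-n}$.

The prover can equivalently draw the colorings, then each $c_{j,i}$ from its distribution given the color, and then each $r_{j,i}$ uniformly among the matching preimages. Modify this process by drawing each $c_{j,i}$ uniformly, with $r_{j,i}=\bot$ if there is no preimage. This changes the output distribution by at most $LN\Delta$.

Now $c$, and therefore the challenge, is independent of the colorings. The opened edges carry independent uniform pairs of distinct colors. So the modified output does not depend on the witness, and the two real distributions are within $2LN\Delta$ of each other. Since $k,w,t$ are independent of the oracle, the expected distance is negligible.

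*Unforgeability.* Suppose that a forger succeeds with probability $\epsilon$. Assume that it verifies its own output, and makes $Q$ queries in total. Consider only statements $s=(a,b,t')$ with $t'\notin\{t_i\}$. The training proofs never query $\mathsf{Com}_s$ or $\mathsf{Ch}_s$ for these.

Except with probability $Q^2(1+LN)2^{-n}$, no two distinct queries to $\mathsf{Com}_s$ have the same answer, and no new query to $\mathsf{Com}_s$ returns a block of an earlier query to $\mathsf{Ch}_s$.

When $\mathsf{Ch}_s(c)$ is first queried, define $L$ partial colorings. Give vertex $i$ in copy $j$ the color of the first earlier query to $\mathsf{Com}_s$ that returned $c_{j,i}$, if there is one. Outside the exceptional event, the forger can open only colored vertices, and only to these colors. If no copy is a complete proper coloring, then every copy has an edge with an uncolored endpoint or two equal colors. The challenge avoids all such edges with probability at most $(1-1/|\mathcal E|)^L\le e^{-n}$.

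By a union bound over the queries, an efficient observer of the forger obtains some $v$ with $f(v)\in\{a,b\}$ with probability at least $\epsilon-\mathrm{negl}(n)$.

The event $f(v)=a$ has negligible probability, because an inverter given $a=f(k)$ can choose $w$, simulate the random oracle and run the experiment. For the event $f(v)=b$, first generate the training proofs from $k$ instead of $w$. By indistinguishability, this changes its probability negligibly. An inverter given $b=f(w)$ can then choose $k$ and run the experiment. Thus $\epsilon$ is negligible. ∎

## B Proof of Theorem 3.6

**Theorem 3.6 (restated).** *With probability 1 over a random oracle $R$, there is no generative separation relative to $(R,\mathsf{PSPACE})$.*

*Proof.* Fix one of the countably many pairs of a task and a bimodal learner. Suppose that they satisfy Definition 2.1 with positive probability over $R$. By Fact 2.4, we may hardwire finitely many oracle values so that this probability is at least $0.9$. Averaged over the rest of $R$, the bimodal learner has error at most $0.1+o(1)$, while every unimodal learner has error at least $0.9-o(1)$.

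Consider the following protocol. Alice generates the inputs and sends $y_1,\dots,y_m,y$. Bob draws $\psi$ and returns $z_1,\dots,z_m$. Alice then runs the bimodal learner. Her view $V_A$ determines $h$, and Bob's view $V_B$ determines $\psi$. Let $q$ bound the number of queries to $R$ made by either party, and by one evaluation of $h$ or $\psi$. Apply Theorem 2.2(b) with $\delta=1/(100q)$.

Write $R[V_1,V_2,\dots]$ for $R$ overwritten by the oracle answers in the listed views, with later views taking priority. Our unimodal learner hardwires $(y_i,z_i)_{i\le m}$ into the following hypothesis $\hat h$.

> On input $y$, run the eavesdropper to obtain $W$. Draw $V'$ from the distribution of $V_A$ given $W$. Run the hypothesis determined by $V'$ on $y$, using the oracle $R[V']$.

With the $\mathsf{PSPACE}$ oracle, this takes polynomial time, up to exponentially small sampling error.

Fix a good $W$, and let $R_0$ be a uniform oracle consistent with $W$. Given $W$, $V_A$ and $V_B$, the true oracle is distributed as $R_0[V_A,V_B]$. At a cost of $\delta$ in any expected distance, we may therefore take $V_A,V_B,V',R_0$ to be independent, and set $R=R_0[V_A,V_B]$.

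For $V\in\{V_A,V_B,V'\}$, let $D(V)$ be the output distribution, on input $y$ and with oracle $R_0[V]$, of the circuit determined by $V$. Such a run is independent of the other two views. Since $W$ is good, it queries a point outside $W$ that belongs to a given one of those views with probability at most $q\delta$. If it queries no such point, overwriting the oracle by that view has no effect. Consequently, in expectation:

- $h[y]$ with oracle $R$ is within $q\delta$ of $D(V_A)$;
- $\psi[y]$ with oracle $R$ is within $q\delta$ of $D(V_B)$;
- the hypothesis of $V'$ with oracle $R[V']$ is within $2q\delta$ of $D(V')$.

The pairs $(D(V'),D(V_B))$ and $(D(V_A),D(V_B))$ are identically distributed. Apply the triangle inequality, and use convexity of $\mathrm{TV}$ to average over $V'$. Charge $2\delta$ for passing to independent views and back, and $\delta$ for the event that $W$ is not good. This gives
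$$\mathbb E\,\mathrm{err}(\hat h)\le\mathbb E\,\mathrm{err}(h)+5q\delta+3\delta+o(1)\le0.18+o(1),$$
contradicting the lower bound of $0.9-o(1)$. ∎
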